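# LARGE-SAMPLE MINIMAX PROBABILITIES OF NEARLY REACHING THE MINIMUM OF TRUE RISKS IN FINITE STRUCTURES

Claude

*Autonomous unpublished manuscript*

Klęsk (2010) asked with what guaranteed probability a complexity selection procedure indicates the minimum of the true risks along a nested structure. We determine, up to logarithmic factors, how large such a guarantee can be for *any* procedure, when the structure has $K$ positions and at most $N$ bounded functions and the sample size tends to infinity. The selected model is allowed to miss the true minimum by $x$ times the confidence term of the Vapnik bound. For $0<x\le1$, a simple randomized rule succeeds with probability at least $c\max\{1/K,\ x^2/\ln N\}$, so the guarantee does not vanish however dense the structure is. For $x\le1/5$, and $N$ large enough in terms of $x$, no rule does better by more than a power of $\ln(x^{-1}\ln N)$. For $K\ge\ln N$ and growing $N$, the best guarantee tends to zero if $x<1$ and to one if $x>1$.

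**Keywords:** complexity selection, true risk, minimax lower bounds, cross-validation, structural risk minimization, Gaussian processes.

## 1. Introduction and notation

A modeler who minimizes the empirical risk over $K$ nested sets of functions obtains $K$ models and has to keep one. Cross-validation and structural risk minimization (SRM) are two ways to choose, and either may miss the model with the smallest true risk. Klęsk (2010) proposed to quantify this by a pessimistic probability of success, expressed through the constants of the experiment. He gave formulas for cross-validation and left the case of SRM unresolved.

We ask for the best probability that can be guaranteed at all. Suppose that the losses lie in $[0,B]$, the sample has size $I$, and an excess $\gamma$ over the true minimum is tolerated. For large samples, in the range of parameters given in Theorem 3 and up to the logarithmic factor stated there, the answer is

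$$\max\Big\{\frac1K,\ \frac{\gamma^2I}{B^2\ln^2N}\Big\}.\tag{1}$$

The first term is a blind guess. The second comes from nesting: only a limited number of substantially different minimizers can follow one another while the empirical risk falls by a few confidence terms. Our examples show that no rule can exploit much more than this. They also show that the distributional claim behind Klęsk's formulas cannot hold for all distributions (Section 4.3).

Earlier work addresses other questions. Oracle inequalities (Bartlett *et al.*, 2002; Koltchinskii, 2006) hold with high probability, but in the worst case their remainder is of the order of the whole confidence term. Lower bounds are known for particular methods: penalization (Kearns *et al.*, 1997), empirical risk minimization (Lecué and Mendelson, 2010) and cross-validation as an estimator of risk (Nachum *et al.*, 2026). Hall and Johnstone (1992) bound the accuracy with which a loss-optimal smoothing parameter can be estimated. The excess of the last model over the true minimum is called *overtuning* by Schneider *et al.* (2025), who study it empirically. For small tolerances, we know of no earlier guarantee of larger order than $1/K$ that covers all structures, and of no earlier bound of the form (1) for all rules.

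### 1.1. Notation related to the structure.

Let $Q(\mathbf z,\omega)\in[0,B]$, $\omega\in\Omega$, be error functions, where $|\Omega|\le N$ and $N\ge2$. A *structure* is a sequence of nonempty sets

$$\Omega_1\subseteq\Omega_2\subseteq\dots\subseteq\Omega_K=\Omega .$$

For an i.i.d. sample $\mathbf z_1,\dots,\mathbf z_I$, the true and empirical risks are

$$R(\omega)=E\,Q(\mathbf z,\omega),\qquad R_{\rm emp}(\omega)=\frac1I\sum_{i=1}^IQ(\mathbf z_i,\omega).$$

By $\omega_k$ we denote the minimizer of $R_{\rm emp}$ over $\Omega_k$, with ties broken in a fixed order. Tolerances are measured in units of the *Vapnik term*

$$\epsilon=B\sqrt{\frac{\ln N}{2I}}.$$

### 1.2. Notation related to selection rules.

A *rule* is a measurable, possibly randomized, map from samples to positions $\hat k\in\{1,\dots,K\}$. It may use everything except the unknown distribution. SRM and all variants of cross-validation are rules.

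**Definition 1.** A position $k$ is *$x$-good* if $R(\omega_k)\le\min_lR(\omega_l)+x\epsilon$. The *best guarantee* is

$$p_I(x,N,K)=\inf_{\text{structure}}\ \sup_{\text{rule}}\ \inf_{\text{distribution}}P(\hat k\text{ is }x\text{-good}).$$

Its lower and upper limits as $I\to\infty$, with $x,N,K$ fixed, are denoted by $p_-$ and $p_+$.

Every upper bound on $p_+$ also bounds the guarantee of hitting the true minimum exactly.

### 1.3. Other notation details.

By scaling, we take $B=1$. We write $L=\ln N$ and $\Lambda=\sqrt{2L}=2\sqrt I\,\epsilon$. The letters $c,C$ stand for positive absolute constants, which may change from line to line. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

## 2. What the Vapnik bound gives

Tolerances above $\epsilon$ are covered by the classical argument (Vapnik, 1998). Let $x=1+2\delta$ with $\delta>0$, and let $\omega_0$ minimize $R$ over $\Omega$. By the Hoeffding inequality, each of the events

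$$\max_\omega\big(R(\omega)-R_{\rm emp}(\omega)\big)>(1+\delta)\epsilon,\qquad R_{\rm emp}(\omega_0)-R(\omega_0)>\delta\epsilon$$

has probability at most $N^{-\delta^2}$. Outside them, the position $K$ is $x$-good. Hence

$$p_I(x,N,K)\ge1-2N^{-(x-1)^2/4}\qquad\text{for }x>1.\tag{2}$$

The rest of the paper concerns $x\le1$.

## 3. Scenario I: A guarantee for every structure

We start with the following question: *Can a guarantee survive when the structure becomes arbitrarily dense?*

Let $\hat\rho(\omega,\omega')$ be twice the empirical standard deviation of $Q(\cdot,\omega)-Q(\cdot,\omega')$. Build a list $T$ of positions as follows.

1. Put $K$ on the list.
2. Scan $k=K-1,K-2,\dots$ for as long as $R_{\rm emp}(\omega_k)\le R_{\rm emp}(\omega_K)+4\epsilon$.
3. Add the scanned $k$ whenever $\hat\rho(\omega_k,\omega_l)>x/3$, where $l$ is the position added last.

Like SRM, this needs one fit per position.

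**Theorem 1.** *Let $0<x\le1$. With suprema taken over all structures and distributions,*

$$\limsup_{I\to\infty}\ \sup P(T\text{ contains no }x\text{-good position})\le N^{-2},$$

$$\limsup_{I\to\infty}\ \sup E|T|\le C\min\Big\{K,\frac{\ln N}{x^2}\Big\}.$$

*Choosing $\hat k$ uniformly from $T$ gives*

$$p_-(x,N,K)\ge c\max\Big\{\frac1K,\frac{x^2}{\ln N}\Big\}.$$

We first bound the number of jumps of a Gaussian maximizer and then pass to samples.

Let $X_\omega=\mu_\omega+\xi_\omega$, $\omega\in\Omega$, where $\xi$ is a centered Gaussian vector with variances at most one. Let $\rho(\omega,\omega')$ be the standard deviation of $\xi_\omega-\xi_{\omega'}$, and let $M_k=\max_{\Omega_k}X$. An *$s$-chain* with $j$ steps consists of positions $k_0<\dots<k_j$ and maximizers $\omega^i$ of $X$ over $\Omega_{k_i}$ such that

$$M_{k_0}\ge M_K-4\Lambda,\qquad \rho(\omega^{i-1},\omega^i)\ge s\quad(1\le i\le j).$$

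**Lemma 1.** *For any means, any correlations and any $s>0$, the largest number $J$ of steps in an $s$-chain satisfies $EJ\le C\ln N/s^2$.*

For i.i.d. variables, this is the familiar logarithmic count of records (Rényi, 1962). The proof uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986), which Ota (2026) applies to near-maximizers over one fixed set.

*Proof.* We may assume $\max\mu=0$. Let $\xi'$ be an independent copy of $\xi$. For $\tau\in[0,1]$, put

$$X(\tau)=\mu+\xi\cos\tau+\xi'\sin\tau,\qquad D=\max_\omega\big(\xi_\omega^2+\xi_\omega'^2\big)^{1/2}.$$

The quantity $D$ bounds the absolute values of $X_\omega(\tau)-\mu_\omega$ and of its first two derivatives. In particular, $|M_K(\tau)|\le D$. Since $P(D^2>u)\le Ne^{-u/2}$, we have $ED^2\le2L+2$.

For fixed $\tau$, the vector $X(\tau)$ has the law of $X$. Its derivative $\dot X(\tau)$ is independent of it and has the law of $\xi$. Call a step of a chain for $X(\tau)$ *visible* if

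$$|\dot X_{\omega^i}(\tau)-\dot X_{\omega^{i-1}}(\tau)|\ge s/2 .$$

Given $X(\tau)$, each step is visible with probability at least $2\bar\Phi(1/2)>1/2$. The largest number $J'(\tau)$ of visible steps in a chain therefore satisfies $EJ'(\tau)\ge EJ/2$.

Now define

$$G_k(\tau)=\max\{M_k(\tau),\,-D-4\Lambda\}+D\tau^2/2 .$$

Each $G_k$ is a maximum of convex functions, so it is convex, and it is $2D$-Lipschitz. Moreover,

$$G_1\le\dots\le G_K\le G_1+2D+4\Lambda .$$

Take $\tau\in(0,1)$ at which all $G_k$ are differentiable, and take a chain for $X(\tau)$. The function $t\mapsto X_{\omega^i}(t)+Dt^2/2$ touches $G_{k_i}$ from below at $\tau$. Hence

$$G'_{k_i}(\tau)=\dot X_{\omega^i}(\tau)+D\tau .$$

Every visible step thus changes the slope $G_k'(\tau)$ by at least $s/2$. Lemma 6 in Appendix A counts such changes and gives

$$\int_0^1J'(\tau)\,d\tau\le\frac{288\,D(2D+4\Lambda)}{s^2}.$$

Taking expectations finishes the proof. ■

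*Proof of Theorem 1.* Take any sequence of structures and distributions with $I\to\infty$. It suffices to prove the bounds along a subsequence. Put

$$\mu^I=2\sqrt I\big(\min_\Omega R-R\big),\qquad \xi^I=2\sqrt I\,(R-R_{\rm emp}),\qquad X^I=\mu^I+\xi^I .$$

Then $\omega_k$ maximizes $X^I$ over $\Omega_k$, and the scan continues for as long as $X^I_{\omega_k}\ge X^I_{\omega_K}-4\Lambda$.

Label the functions by their tie-breaking order. Along a subsequence, the sets $\Omega_k$ do not vary, each $\mu^I_\omega$ tends to some $\mu_\omega\in[-\infty,0]$, and the covariances of $\xi^I$ converge. By the central limit theorem for bounded triangular arrays, $\xi^I$ converges in law to a Gaussian vector $\xi$ with variances at most one. Also, $\hat\rho\to\rho$ in probability. By the Skorokhod representation, we may treat both convergences as almost sure.

*Length.* Functions with $\mu_\omega=-\infty$ are eventually never scanned. For this step, discard them, together with any sets that become empty. If the same positions and functions form the list for infinitely many $I$, then they form an $(x/3)$-chain for $X=\mu+\xi$. Hence $\limsup|T|\le J+1$. Since $|T|\le K$, the reverse Fatou lemma and Lemma 1 give the bound on $E|T|$.

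*Coverage.* Consider the event that $|\xi_\omega|<2\Lambda$ for all $\omega$, and $|\xi_\omega-\xi_{\omega'}|<x\Lambda$ for all pairs with $\rho\le x/3$. It fails with probability at most $N^{-3}+N^{-7}\le N^{-2}$. On this event, for large $I$, the same inequalities hold for $\xi^I$ and all pairs with $\hat\rho\le x/3$.

Let $k$ minimize $R(\omega_k)$. Then

$$X^I_{\omega_k}\ge\mu^I_{\omega_k}-2\Lambda\ge\mu^I_{\omega_K}-2\Lambda\ge X^I_{\omega_K}-4\Lambda,$$

so $k=K$ or the scan reaches $k$. Consequently, some listed $l\ge k$ has $\hat\rho(\omega_l,\omega_k)\le x/3$. By nesting, $X^I_{\omega_l}\ge X^I_{\omega_k}$. It follows that $\mu^I_{\omega_l}\ge\mu^I_{\omega_k}-x\Lambda$, which means that $l$ is $x$-good.

Finally, let $F$ be the event that $T$ contains an $x$-good position. By the Cauchy–Schwarz inequality, the random choice succeeds with probability at least $E(\mathbf 1_F/|T|)\ge P(F)^2/E|T|$. ■

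## 4. Scenario II: Tolerances below the Vapnik term

The next question is: *Can any rule be confident at a tolerance smaller than $\epsilon$?* The answer shows that the threshold $x=1$ in (2) is exact.

**Theorem 2.** *Fix $0<x<1$. As $N\to\infty$, uniformly in $K\ge\ln N$,*

$$p_+(x,N,K)\le(\ln N)^{x-1+o(1)} .$$

We prepare two lemmas, which also serve in Section 5.

### 4.1. Gaussian designs and bundles.

In a *design*, one observes a finite-dimensional vector $Y$, equal to $b$ plus independent standard normal noise. The vector $b$ is random and takes finitely many values. A *function* is a pair $\omega=(v,v_0)$ with $\|v\|_1\le1$ and $v_0\in\mathbb R$. Its *score* is $v_0+\langle v,Y\rangle$, and its *true score* is $\mu_\omega=v_0+\langle v,b\rangle$.

Finitely many distinct functions are arranged in $m$ *layers*, and $\omega_k$ is the function of largest score in the first $k$ layers. The *value* of the design at tolerance $t$ is

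$$\sup_{\hat k(Y)}P\Big(\mu_{\omega_{\hat k}}\ge\max_l\mu_{\omega_l}-t\Big).$$

The first lemma is a standard passage to a limit experiment (van der Vaart, 1998).

**Lemma 2.** *If a design has at most $N$ functions and at most $K$ layers, and $t>x\Lambda$, then $p_+(x,N,K)$ is at most its value at tolerance $t$.*

*Proof.* Let $\mathbf z$ have independent coordinates in $\{-1,1\}$ with mean vector $b/\sqrt I$. Put $r_I=(1+\max|v_0|/\sqrt I)^{-1}$ and

$$Q(\mathbf z,\omega)=\tfrac12-\tfrac12r_I\big(\langle v,\mathbf z\rangle+v_0/\sqrt I\big)\in[0,1].$$

Let $\Omega_k$ be the union of the first $\min\{k,m\}$ layers. Minimizing the empirical risk amounts to maximizing the score at $Y^I=I^{-1/2}\sum_i\mathbf z_i$. Also, $R(\omega)=\frac12-r_I\mu_\omega/(2\sqrt I)$. For large $I$, an $x$-good position therefore has true score within $t$ of $\max_l\mu_{\omega_l}$.

The worst-case success probability of a rule is at most its average over $b$. The likelihood of $b$ depends only on $y=Y^I$ and is proportional to

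$$\prod_j\Big(1-\frac{b_j^2}I\Big)^{I/2}\Big(\frac{1+b_j/\sqrt I}{1-b_j/\sqrt I}\Big)^{\sqrt I\,y_j/2}.$$

This tends to $\exp(\langle b,y\rangle-\|b\|_2^2/2)$, locally uniformly in $y$. The maximizers $\omega_k$ are locally constant in $y$ outside finitely many hyperplanes, and $Y^I$ converges in law to $Y$. Hence the expectation of the largest posterior probability of being within $t$ converges to the value. ■

All our designs are assembled from one component.

**Definition 2.** A *bundle* $(a,\beta,q)$ consists of i.i.d. coordinates $Y_i$. Each is *marked* with prior odds $qe^{\beta^2/2-\beta a}$. Marked coordinates have mean $\beta$, and the others have mean zero. The number of coordinates is $\lceil1/P(Y_1>a)\rceil$. The largest coordinate is the *winner*, and $w=a(\max_iY_i-a)$ is its *height*.

Given all observations, the marks are independent. By the Bayes formula, the odds that the winner is marked equal

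$$q\,e^{\beta w/a}.\tag{3}$$

**Lemma 3.** *Let $0<\delta<1$, $a\ge2$, $0\le\beta\le(1-\delta)a$ and $0\le q\le1$. Then:*

1. *The bundle has at most $4ae^{a^2/2}$ coordinates.*
2. *$P(w>u)\le2e^{-\delta u}$ for $u\ge0$, and $P(w<-u)\le\exp(-e^{\delta u/2})$ for $0\le u\le\delta a^2$.*
3. *$P(0\le w\le3/\delta)\ge1/2$, and $P(0\le w\le3/\delta,\ \text{winner marked})\ge q/4$.*
4. *$P(w>u,\ \text{winner marked})\le(3q/\delta)\,e^{-(1-\beta/a)u}$ for $u\ge0$.*

The proof is in Appendix B. Different bundles in a design are always independent.

### 4.2. Proof of Theorem 2.

Choose $0<\delta<1/2$ so small that $\kappa=(x+\delta)/(1-2\delta)\le1-\delta$. Put

$$\beta=(x+\delta)\Lambda,\qquad a_0=(1-2\delta)\Lambda,\qquad g=\frac3\delta\ln L,$$

$$a_k=a_0+\frac{kg}{a_0},\qquad m=\Big\lfloor\frac{\delta\Lambda a_0}g\Big\rfloor,\qquad q=\frac{4\ln m}m .$$

Then $m=L^{1-o(1)}$, $m\le L\le K$ for large $N$, and $a_m\le(1-\delta)\Lambda$.

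Layer $k$ has one function, with score $Y_i$, for each coordinate of a bundle $(a_k,\beta,q)$. For large $N$, the number of functions is at most $4m\Lambda N^{(1-\delta)^2}\le N$.

Let $\mathcal E$ be the event that all heights $w_k$ are at most $g$. Let $\mathcal F$ be the event that some bundle has a marked winner of nonnegative height. By Lemma 3,

$$P(\mathcal E^c)\le2mL^{-3}\le1/m,\qquad P(\mathcal F^c)\le(1-q/4)^m\le1/m .$$

On $\mathcal E$, all scores in layer $j$ are below $a_{j+1}$, so a winner of nonnegative height beats all earlier layers. On $\mathcal E\cap\mathcal F$, some $\omega_k$ thus has true score $\beta$. Success at tolerance $t=(x+\delta/2)\Lambda$ then requires choosing a marked function.

The chosen function is the winner of some bundle. By (3), the probability that it is marked and has height at most $\ln m$ is at most $qm^\kappa$. By part 4 of Lemma 3, the probability that any bundle has a marked winner of greater height is at most $(3q/\delta)m^\kappa$. The value is therefore at most

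$$\frac2m+\Big(1+\frac3\delta\Big)qm^\kappa=L^{\kappa-1+o(1)} .$$

Apply Lemma 2 and let $\delta\to0$. ■

The error functions of this example take only the values 0 and 1, so Theorem 2 also holds for classification.

### 4.3. Consequence for cross-validation.

The probabilities calculated by Klęsk (2010) rest on his Corollary 2 and inequality (53). These place the $n$-fold cross-validation result around $R(\omega_k)$ with normal tails. For a fixed value of his parameter $\eta$, the standard deviation is of order at most

$$\sqrt{\frac{1+(\ln N)/n}{I}} .\tag{4}$$

Take $K=n=\lceil\ln N\rceil$. If that inequality held for all distributions, a union bound would make all $K$ estimation errors $O(\sqrt{\ln\ln N/I})=o(\epsilon)$ with probability at least $1-1/K$. The cross-validation minimum would then be $\frac12$-good with probability tending to one. By Theorem 2, the best guarantee for this event tends to zero.

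Thus the capacity term cannot be divided by the number of folds as in (4), and no other estimator of the true risks attains that accuracy.

## 5. Scenario III: Small tolerances

The last question is: *Can a more elaborate rule improve on the random choice in Theorem 1?*

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $0<x\le1/5$ and $\ell=\ln(x^{-1}\ln N)$, and suppose that $\ln N\ge C_0\ell^3$. Then, for every $K$,*

$$p_+(x,N,K)\le C\ell^{11}\max\Big\{\frac1K,\frac{x^2}{\ln N}\Big\}.$$

We use two designs. The first gives the dependence on $N$, and the second the dependence on $x$. The assumptions of Theorem 3 hold throughout this section. By enlarging $C_0$, we may take $L$ and $\ell$ larger than any given constant.

### 5.1. Hiding high winners.

The exponent in Theorem 2 falls short of $-1$ because, by (3), an unusually high winner is more likely to be marked. We now add functions that overtake such winners, so that they cannot be selected.

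**Lemma 4.** *We have $p_+(x,N,K)\le C(\ln L)^6/\min\{K,L\}$.*

*Proof.* Put

$$a_0=\tfrac23\Lambda,\qquad\beta=\tfrac23a_0,\qquad g=18\ln L,\qquad a_k=a_0+\frac{kg}{a_0},$$

$$m=\min\Big\{K,\Big\lfloor\frac{\Lambda a_0}{30g}\Big\rfloor\Big\},\qquad q=\frac{8\ln m}m .$$

Then $m\le L$ and $a_m\le0.7\Lambda$. The claim is trivial for bounded $K$, so we assume that $m$ is large. We use Lemma 3 with $\delta=1/3$.

Layer $k$ uses a bundle $(a_k,\beta,q)$ with coordinates $Y_i$ and height $w_k$, and a bundle $(a_k,0,0)$ with coordinates $Y_j'$ and height $w_k'$. For all $i,j$, it contains *ordinary functions* and *guards* with the respective scores

$$\tfrac12Y_i,\qquad\tfrac34Y_i+\tfrac14Y_j'-\frac{a_k}2-\frac5{a_k}.$$

There are at most $32m\Lambda^2N^{0.98}\le N$ functions. A marked ordinary function has true score $\beta/2=2\Lambda/9$. Every other function has true score at most zero.

The best scores of the two kinds in layer $k$ are

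$$\frac{a_k}2+\frac{w_k}{2a_k},\qquad\frac{a_k}2+\frac{3w_k+w_k'-20}{4a_k}.$$

Apart from ties, which have probability zero, an ordinary function leads its layer exactly when

$$w_k+w_k'<20.\tag{5}$$

Put $u=6\ln(2\ln m)$. Let $\mathcal E$ be the event that $w_k\le g/2$ and $-u\le w_k'\le g/2$ for all $k$. Let $\mathcal F$ be the event that some layer has $w_k,w_k'\in[0,9]$ and a marked winner in its first bundle. By Lemma 3,

$$P(\mathcal E^c)\le m(4L^{-3}+m^{-2})\le2/m,\qquad P(\mathcal F^c)\le(1-q/8)^m\le1/m .$$

On $\mathcal E$, all scores in layer $j$ are below $a_{j+1}/2$. On $\mathcal E\cap\mathcal F$, therefore, some $\omega_k$ is a marked ordinary function, by (5). Success at tolerance $t=0.21\Lambda$ then requires choosing such a function.

Suppose that $\mathcal E$ holds and the chosen function is ordinary and belongs to layer $j$. It leads that layer, so (5) gives $w_j\le20+u$. By (3), its posterior probability of being marked is at most

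$$qe^{2(20+u)/3}\le Cq(\ln m)^4 .$$

Since $\mathcal E$ is determined by the observations, the value is at most $3/m+C(\ln m)^5/m$. Lemma 2 gives the claim. ■

### 5.2. Visiting all vertices of a cube.

In the second design, the successive minimizers run through all vertices of a small cube. Moving between vertices costs an amount of score that is *quadratic* in the side of the cube, whereas the true scores differ by an amount *linear* in it. This is the source of $x^2$. The best vertex is determined by hidden signs, as in the method of Assouad (1983).

**Lemma 5.** *If $x\le\ell^{-5/2}/250$, then $p_+(x,N,K)\le C\max\{1/K,\ \ell^8x^2/L\}$.*

*Proof.* Put

$$a=\sqrt{\frac L{6\ell}},\qquad\beta=\frac a\ell,\qquad\lambda=\frac{160\ell}a,\qquad h=\frac{18\ell^2x\Lambda}a=18\sqrt{12}\,\ell^{5/2}x .$$

Then $x\le h\le1/4$, and $\lambda\le\beta$ provided $C_0\ge960$. Let $m=2^d$ be the largest power of two not exceeding

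$$\min\Big\{K,\frac{a^2}{480\ell^2h^2}\Big\}=\min\Big\{K,\frac{cL}{\ell^8x^2}\Big\}.\tag{6}$$

If (6) is below 2, there is nothing to prove. Otherwise, it suffices to find a design with value at most $C/m$. Note that $m\le e^{2\ell}$, so $d+1\le3\ell$.

*The design.* Bundle 0 is $(a,0,0)$. Bundles $1,\dots,d$ are copies of $(a+\beta,2\beta,1)$ with $\beta$ subtracted from every coordinate, so that their means are $\pm\beta$. Lemma 3 applies with $\delta=1/2$. Denote the coordinates by $Y_{j,i}$, their maxima by $W_j$ and the heights by $w_j$. Thus $|W_j-a|\le|w_j|/a$.

Enumerate $\{0,1\}^d$ as $e^1,\dots,e^m$. A function in layer $k$ is specified by one coordinate $i_j$ from each bundle and a vector $\theta\in(0,1]^d$, where each $\theta_j/h$ is an integer of parity $e_j^k$. Its score is

$$\frac1{3\ell}\bigg[\Big(d+\frac km-\sum_{j=1}^d\theta_j\Big)Y_{0,i_0}+\sum_{j=1}^d\theta_jY_{j,i_j}-\frac\lambda2\sum_{j=1}^d\Big(\theta_j-\frac12\Big)^2\bigg].\tag{7}$$

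The weights of the chosen coordinates are positive and sum to at most one. Each bundle has at most $e^{a^2}$ coordinates, so the number of functions is at most

$$m\,h^{-d}e^{(d+1)a^2}\le\exp(2\ell+3\ell^2+L/2)\le N .$$

*The maximizers.* Let $\mathcal E$ be the event that $|w_j|\le20\ell$ for $0\le j\le d$. By Lemma 3,

$$P(\mathcal E^c)\le3\ell\big(2e^{-10\ell}+\exp(-e^{5\ell})\big)\le1/m .$$

The best function in a layer uses the winner of every bundle. For such functions, the bracket in (7) equals

$$\Psi+\frac kmW_0-\frac\lambda2\|\theta-\theta^\circ\|_2^2,\qquad\theta_j^\circ=\frac12+\frac{W_j-W_0}\lambda,$$

where $\Psi$ depends on neither $k$ nor $\theta$.

On $\mathcal E$ we have $W_0\ge a/2$ and $\theta_j^\circ\in[1/4,3/4]$. Almost surely, $\theta_j^\circ$ lies strictly between two consecutive multiples of $h$ in $(0,1]$, one of each parity. The best vectors $\theta^1,\dots,\theta^m$ of the layers are therefore exactly the vertices of a cube of side $h$ containing $\theta^\circ$. By (6),

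$$\frac\lambda2\|\theta^k-\theta^\circ\|_2^2<\frac{240\ell^2h^2}a\le\frac a{2m}\le\frac{W_0}m .$$

So every layer beats all earlier ones, and $\omega_k$ has parameter $\theta^k$.

*The true scores.* Let $b_j\in\{-\beta,\beta\}$ be the mean of the winner of bundle $j\ge1$. On $\mathcal E$,

$$\mu_{\omega_k}=\frac1{3\ell}\sum_{j=1}^d\Big[b_j\theta_j^k-\frac\lambda2\Big(\theta_j^k-\frac12\Big)^2\Big].$$

Since $\lambda\le\beta$, the derivative of the $j$-th bracket on $[0,1]$ has the sign of $b_j$ and absolute value at least $\beta/2$. The best vertex thus takes the upper endpoint in direction $j$ exactly when $b_j>0$. Every other vertex is worse by at least $h\beta/(6\ell)=3x\Lambda$. On $\mathcal E$, success at tolerance $t=2x\Lambda$ requires guessing all $d$ signs.

*The chance of guessing.* Given the observations, the signs are independent. By (3), their log-odds are at most $2|w_j|/\ell$ in absolute value. Any guess is therefore correct with posterior probability at most

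$$\prod_{j=1}^d\frac{1+\tanh(|w_j|/\ell)}2\le\frac1m\prod_{j=1}^d\Big(1+\frac{\min\{\ell,|w_j|\}}\ell\Big).$$

The heights are independent, and part 2 of Lemma 3 gives $E\min\{\ell,|w_j|\}\le C$. The value is at most

$$\frac1m+\frac1m\Big(1+\frac C\ell\Big)^{3\ell}\le\frac Cm .$$

Lemma 2 finishes the proof. ■

*Proof of Theorem 3.* If $x\le\ell^{-5/2}/250$, apply Lemma 5. Otherwise $1/L\le C\ell^5x^2/L$, and the claim follows from Lemma 4 and $\ln L\le\ell$. ■

### 5.3. Neighbourhoods of the selected position.

Klęsk also considers success within $\Delta$ positions of $\hat k$. Repeat every set in our examples $2\Delta+1$ times. A neighbourhood of radius $\Delta$ then meets at most two different sets, and a rule can choose between them by tossing a coin. Hence Theorems 2 and 3 also bound the guarantee that this neighbourhood contains an $x$-good position. One loses a factor of two and replaces $K$ by $\lfloor K/(2\Delta+1)\rfloor$, assumed positive.

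## 6. Summary

For finite structures and in the large-sample limit, we bounded the probability with which any rule can be guaranteed to come within $x\epsilon$ of the minimum of true risks. For fixed $x$, $K\ge\ln N$ and $N\to\infty$, the results are as follows.

| Tolerance | Best guarantee |
|---|---|
| $x>1$ | $1-o(1)$ |
| $1/5<x<1$ | between $c/\ln N$ and $(\ln N)^{x-1+o(1)}$ |
| $0<x\le1/5$ | $(\ln N)^{-1+o(1)}$ |

Under the assumptions of Theorem 3, the joint dependence on all the constants is given by (1), up to the factor $C\ell^{11}$. It is attained with one fit per position and no resampling.

The exact exponent for $1/5<x<1$ and the exact logarithmic factor remain open. The limit arguments give no explicit sample size, and the guarantee of Theorem 1 has not been extended to infinite sets of functions.

## Appendix A

### Slopes of an increasing sequence of convex functions

Jumps are counted here through crossings of a grid, a device familiar from martingale upcrossing arguments.

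**Lemma 6.** *Let $G_1\le\dots\le G_K\le G_1+H$ be convex $A$-Lipschitz functions on $[0,1]$, and let $\sigma>0$. At a point $\tau\in(0,1)$ where all are differentiable, let $\nu(\tau)$ be the largest number of pairs $k_1<l_1\le k_2<l_2\le\cdots$ with $|G'_{l_i}(\tau)-G'_{k_i}(\tau)|\ge\sigma$. Then*

$$\int_0^1\nu(\tau)\,d\tau\le\frac{36AH}{\sigma^2}.$$

*Proof.* For each $a$, the conjugate

$$G_k^*(a)=\max_{0\le t\le1}\big(at-G_k(t)\big)$$

is nonincreasing in $k$ and decreases by at most $H$ in total.

Put $h=\sigma/3$. There are at most $2A/h$ intervals $[a,a+h]\subseteq[-A,A]$ with $a\in h\mathbb Z$. For each of them, define

$$t_k(a)=\frac{G_k^*(a+h)-G_k^*(a)}h .$$

By the monotonicity of the conjugates,

$$\sum_k|t_{k+1}(a)-t_k(a)|\le2H/h.\tag{8}$$

If $t^-$ and $t^+$ attain the maxima defining $G_k^*(a)$ and $G_k^*(a+h)$, then $t^-\le t_k(a)\le t^+$. By convexity, $G_k'(\tau)<a$ therefore implies $t_k(a)>\tau$, and $G_k'(\tau)>a+h$ implies $t_k(a)<\tau$.

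For each pair $(k_i,l_i)$, one of the intervals $[a,a+h]$ lies strictly between the two slopes. So $\tau$ lies between $t_k(a)$ and $t_{k+1}(a)$ for some $k$ with $k_i\le k<l_i$. Different pairs give different $k$. Hence

$$\nu(\tau)\le\sum_a\sum_k\mathbf 1\{\tau\text{ lies between }t_k(a)\text{ and }t_{k+1}(a)\}.$$

By (8), the integral of the right-hand side is at most $(2A/h)(2H/h)=36AH/\sigma^2$. ■

## Appendix B

### Proof of Lemma 3

Let $M$ be the number of coordinates, so that $1\le M\,P(Y_1>a)\le2$. For $a\ge2$, the Mills ratio bound gives

$$P(Y_1>a)\ge\bar\Phi(a)\ge\frac{4\varphi(a)}{5a},\tag{9}$$

which proves part 1.

From $\bar\Phi(y\pm h)=\int_y^\infty\varphi(t)e^{\mp th-h^2/2}\,dt$ we obtain

$$\bar\Phi(y+h)\le e^{-yh}\bar\Phi(y)\quad(h\ge0),\qquad\bar\Phi(y-h)\ge e^{yh/2}\bar\Phi(y)\quad(0\le h\le y).\tag{10}$$

Apply (10) with $h=u/a$ and $y\in\{a,a-\beta\}$, noting that $y\ge\delta a$. A union bound gives the first inequality of part 2. Independence and $(1-p)^M\le e^{-Mp}$ give the second.

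By part 2,

$$P(0\le w\le3/\delta)\ge1-e^{-1}-2e^{-3}>1/2 .$$

When $w\ge0$, formula (3) makes the posterior probability of a mark at least $q/(1+q)\ge q/2$. This proves part 3.

Finally, let $\pi_0$ be the prior probability that a coordinate is unmarked. By (9),

$$P(Y_1>a,\ \text{marked})=\pi_0q\int_a^\infty\varphi(y)e^{\beta(y-a)}\,dy\le\frac{\pi_0q\,\varphi(a)}{a-\beta}\le\frac{5q}{4\delta}P(Y_1>a).$$

By (10), raising the level from $a$ to $a+u/a$ multiplies the left-hand side by at most $e^{-(1-\beta/a)u}$. Summing over the $M$ coordinates proves part 4. ■
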